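# Graph Clustering without the Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Blum and Gupta showed that metric data can be clustered accurately whenever all $c$-approximate $k$-median solutions are $\epsilon$-close to the target clustering, even if finding such a solution is NP-hard. We prove a result of this kind for a whole class of objectives on arbitrary weighted graphs. The class consists of all objectives that add to the cut weight a nonnegative penalty that never increases when clusters are split. It includes weighted correlation clustering, multicut, size-capped partitioning and Potts segmentation.

For every constant $c>2$, given a sufficiently close estimate of the optimal value, one polynomial-time algorithm achieves error $O(\epsilon\log^{3/2}n)$ for all of these objectives. It never evaluates the penalty, and it allows any number of clusters of any sizes. The error improves to $O(\epsilon)$ if all target clusters have size $\Omega(\epsilon n\log^{3/2}n)$. With randomization, it improves to $O(\epsilon\log^{3/2}K)$ if an optimal clustering has clusters of size at most a known $K$.

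For this class, the threshold $2$ is optimal and the estimate is necessary, unless P = NP. For weighted correlation clustering and multicut we remove the estimate when $c>3$. For weighted correlation clustering, recovery is NP-hard for some $c>1$.

## 1 Introduction

Data to be clustered often comes as a graph. Some pairs of points are reported to be similar, with varying confidence, and nothing is known about the other pairs. The usual objectives charge for the similar pairs that are separated, and add a second term that prevents everything from being put together. In correlation clustering, this term counts the dissimilar pairs that share a cluster. In other problems it limits cluster sizes, or measures how well a model fits each cluster.

These objectives are hard to approximate. For weighted correlation clustering the best known ratio is $O(\log n)$. Often, however, the objective only stands in for an unknown target clustering. Balcan, Blum and Gupta [BBG09] formalized this as the *$(c,\epsilon)$-property*: every $c$-approximation misclassifies at most an $\epsilon$ fraction of the points. For $k$-median and $k$-means, they showed that this property with any constant $c>1$ is enough to find a clustering of error $O(\epsilon)$. Whether the approach extends to other clustering and partitioning objectives is a question raised in [Bal09, BBG13].

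Their proofs rest on the triangle inequality, which makes most points much closer to their own cluster than to any other. A graph offers nothing comparable. Two points of one cluster may be far apart, and a few vertices may carry almost all of the weight.

In this paper we give an answer for all *monotone cut objectives*. These have the form $\mathrm{cut}(\mathcal C)+g(\mathcal C)$, where $g\ge 0$ does not increase when clusters are split. Let $0<\alpha\le1$.

* **One algorithm for the class.** Assume the $(2+\alpha,\epsilon)$-property, and suppose the optimal value is known within a factor $1+\alpha/3$. Then we achieve error $O(\epsilon\log^{3/2}n/\alpha)$ (Theorem 3.1). The algorithm does not use $g$, which need not even be computable.
* **Large clusters and small clusters.** Under the same assumptions, the error is at most $20\epsilon$ if every target cluster has size $\Omega(\epsilon n\log^{3/2}n/\alpha^2)$ (Theorem 3.2). If an optimal clustering has clusters of size at most a known $K$, a randomized variant has error $O(\epsilon\log^{3/2}K/\alpha)$ (Theorem 3.3).
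* **Correlation clustering.** For weighted correlation clustering and multicut, the $(3+\alpha,\epsilon)$-property gives error $O(\epsilon\log^{3/2}n/\alpha)$ with no estimate of the optimum (Theorem 4.1).
* **Limits.** For one objective in the class, recovery is NP-hard for every $c<2$ even with the estimate, and for every constant $c$ without it (Theorem A.1). For weighted correlation clustering it is NP-hard for some $c>1$, in contrast to $k$-median (Theorem A.2). These lower bounds hold even for polynomially small $\epsilon$.

When cluster sizes are unrestricted, our bounds are useful only for $\epsilon$ below about $\log^{-3/2}n$. We do not know whether this loss is necessary.

### 1.1 Related Work

**Work on approximation algorithms.** Correlation clustering was introduced in [BBC04]. With general weights it is equivalent to multicut, and both have $O(\log n)$-approximations [GVY96, CGW05, DEFI06]. Every constant ratio is hard under the Unique Games Conjecture [CKKRS06], a proof of which has been announced [OAI26a].

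**Work on recovering a target.** The closest results are those of [BBG09] and of Balcan and Braverman [BB09], who handle correlation clustering on complete unweighted graphs under the $(c,\epsilon)$-property. We know of no earlier guarantee with constant $c$ for general weights. Makarychev, Makarychev and Vijayaraghavan study cut problems under stability to perturbations of the weights [MMV14], and correlation clustering on general graphs under semi-random noise [MMV15]. Wang et al. [WFH+17] recover a single cluster whose subsets are better connected internally than externally by a polylogarithmic factor.

**Techniques we build on.** We split a graph into expanders as in [KVV04], using the algorithm of [ARV09]. Standard expander decompositions (see [BJS26]) bound the total weight cut. We need a bound inside every vertex set, and obtain it by a local search that also uses the expansion moves of [BVZ01]. Local search was applied to expander partitioning in [OT14]. Our minimum cuts with softly attached terminals follow Andersen and Lang [AL08], and the rounding in Section 4 is in the style of [CKR00]. The plan of reducing to a graph that is a union of cliques, apart from a few bad points, comes from [BBG09].

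## 2 Definitions and Preliminaries

We are given an undirected graph $G=(V,w)$ with $n\ge2$ points and nonnegative rational edge weights. For disjoint sets $A$ and $B$, let $w(A,B)$ be the weight between them, and let $\delta(A)=w(A,V\setminus A)$. A *clustering* $\mathcal C$ is a partition of $V$ into any number of clusters. We write $\mathrm{cut}(\mathcal C)$ for the weight of the edges between different clusters. We write $\mathrm{cut}_{\mathcal C}(Z)$ for the weight of those among them that have both ends in $Z$.

The distance $\mathrm{dist}(\mathcal C,\mathcal C')$ is the fraction of points misclassified under the best one-to-one matching of clusters, where empty clusters may be added. It is a metric. Two clusterings are *$\epsilon$-close* if their distance is at most $\epsilon$. The *error* of a clustering is its distance to the target $\mathcal C_T$.

**Definition 1.** A *monotone cut objective* is a function $\Phi(\mathcal C)=\mathrm{cut}(\mathcal C)+g(\mathcal C)$, where $g$ takes values in $[0,\infty]$ and $g(\mathcal C')\le g(\mathcal C)$ whenever $\mathcal C'$ refines $\mathcal C$.

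Here are some examples.

* *Weighted correlation clustering.* There is a second set of weighted edges, called negative, and $g$ is the negative weight inside clusters.
* *Steiner multicut* [KPRT97]. There is a family of demand sets, and $g$ is infinite if some cluster contains a demand set, and zero otherwise. *Multicut* is the case of demand pairs.
* *Constrained partitioning.* Here $g$ enforces a size limit, or any other property of clusters that is inherited by subsets.
* *Potts segmentation.* Here $g(\mathcal C)=\sum_{C\in\mathcal C}\inf_\theta\sum_{v\in C}L(v,\theta)$, for any model class and any loss $L\ge0$.

Let $\mathcal C^*$ be an optimal clustering, and assume that $\mathrm{OPT}=\Phi(\mathcal C^*)$ is finite.

**Definition 2 ([BBG09]).** An instance has the *$(c,\epsilon)$-property* if every clustering $\mathcal C$ with $\Phi(\mathcal C)\le c\cdot\mathrm{OPT}$ is $\epsilon$-close to $\mathcal C_T$.

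Thus $\mathcal C^*$ is $\epsilon$-close to the target, and every $c$-approximation is $2\epsilon$-close to $\mathcal C^*$. If $\mathrm{OPT}=0$, the connected components of $G$ refine $\mathcal C^*$ and are themselves an optimal clustering. We therefore assume $\mathrm{OPT}>0$. Our algorithms are given $\epsilon>0$ and $\alpha\in(0,1]$. Logarithms are base 2.

### 2.1 Why Approximation Algorithms Do Not Suffice

Call a set of points a *block* if it is held together by edges so heavy that no $c$-approximation splits it.

First, one cannot simply run an algorithm with a larger ratio. In correlation clustering, take two equal blocks joined by a positive edge of weight $2c$. Add a separate unit-weight triangle with exactly one negative edge. Then $\mathrm{OPT}=1$ and the $(c,3/n)$-property holds. Yet separating the blocks gives a $(2c+1)$-approximation of error nearly $1/2$.

Second, the property does not make approximation easier. Adding one large isolated block to any correlation clustering instance enforces the property and leaves the optimization problem intact. This is the padding argument of [BBG09, Theorem A.2].

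For graph objectives there is a further obstacle: a small, hard part of the instance can decide whether two large blocks belong together. This is the source of the lower bounds in Appendix A.

## 3 Monotone Cut Objectives

Throughout this section, $\Phi$ is a monotone cut objective and the instance has the $(2+\alpha,\epsilon)$-property. We are given a number $\tau$ with $\mathrm{OPT}\le\tau\le(1+\alpha/3)\mathrm{OPT}$, and we set
$$\gamma=\alpha/3,\qquad s=6\epsilon n,\qquad \varphi=\frac{\tau}{100s}.$$
The letter $C$ always denotes a cluster of $\mathcal C^*$.

### 3.1 Implications of the $(c,\epsilon)$-Property

For $X\subseteq C$, let $\partial X=w(X,C\setminus X)$. A *trimming* is a family of disjoint sets $X$, each contained in some cluster $C$ and of size at most $\frac23|C|$. Its *mass* is $\sum|X|$ and its *cost* is $\sum\partial X$.

**Lemma 3.1.**

(a) *Each cluster has $\delta(C)\le\tau$, and $\sum_C\delta(C)\le2\tau$.*

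(b) *A trimming of cost at most $(1+\gamma)\tau$ has mass at most $s$.*

(c) *A trimming of cost $x$ whose sets have size at most $4s$ has mass at most $\max(s,\,5sx/\tau)$.*

*Proof.* Part (a) holds because $\mathrm{cut}(\mathcal C^*)\le\mathrm{OPT}\le\tau$.

For (b), refine $\mathcal C^*$ by making each set of the trimming a new cluster. The penalty does not increase. The cut increases by at most $(1+\gamma)^2\mathrm{OPT}\le(1+\alpha)\mathrm{OPT}$. So the refinement is a $(2+\alpha)$-approximation, and is $2\epsilon$-close to $\mathcal C^*$.

If $t$ points of $C$ are trimmed, the largest part of $C$ has size at most $\max(\frac23|C|,\,|C|-t)$. Any matching therefore misclassifies at least $t/3$ points of $C$. Hence the mass is at most $3\cdot2\epsilon n=s$.

For (c), suppose the mass $M$ exceeds $s$. Sort the sets by increasing $\partial X/|X|$, and take the shortest prefix of mass greater than $s$. This prefix has mass at most $5s$, and hence cost at most $5sx/M$. By (b) its cost exceeds $\tau$, so $M<5sx/\tau$. ∎

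This lemma is our only use of the objective in this section.

### 3.2 A Decomposition That Is Sparse Inside Every Set

An ordinary expander decomposition at the scale we need may cut weight of order $\tau/\epsilon$, which is enough to shatter many clusters. Property (ii) below rules this out.

We use the theorem of [ARV09]: in any weighted graph on at most $n$ vertices, one can find in polynomial time a set $A$, containing at most half of the vertices, whose ratio $\delta(A)/|A|$ is within a factor $\rho=O(\sqrt{\log n})$ of the minimum over such sets. Let $\ell=\lceil\log n\rceil+3$.

**Lemma 3.2.** *For any graph and any $\varphi>0$, we can find in polynomial time a partition $\mathcal B$ of $V$ into "pieces" with the following properties.*

(i) *If $B$ is a piece, $A\subseteq B$ and $|A|\le|B|/2$, then $w(A,B\setminus A)\ge\varphi|A|/(\rho\ell)$.*

(ii) *For every $Z\subseteq V$ and every piece $R$, we have $\mathrm{cut}_{\mathcal B}(Z)\le\delta(Z)+\varphi|Z\setminus R|$.*

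*Proof.* Let $\mu=\varphi/\ell$, and define the potential
$$\Psi(\mathcal B)=\mathrm{cut}(\mathcal B)+\mu\sum_{B\in\mathcal B}|B|\log|B|.$$
Start from $\mathcal B=\{V\}$, and apply the following two moves as long as possible.

*Split.* Run the algorithm of [ARV09] on the graph induced by a piece $B$. If it returns $A$ with $w(A,B\setminus A)\le\mu|A|$, replace $B$ by $A$ and $B\setminus A$.

The sum $\sum|B|\log|B|$ falls by $|B|\,H(|A|/|B|)\ge2|A|$, where $H$ is the binary entropy. So $\Psi$ falls by at least $\mu$.

*Grow.* For a piece $R$ and a set $X\subseteq V\setminus R$, let
$$\mathr m{}\;\Delta(X)=\sum_{B\in\mathcal B}w(X\cap B,\,B\setminus X)-\mathrm{cut}_{\mathcal B}(X\cup R).$$
This is the change in $\mathrm{cut}(\mathcal B)$ if the points of $X$ are moved into $R$. Make that move if $\Delta(X)+\varphi|X|<0$.

The derivative of $t\log t$ is at most $\ell-1$ for $t\le n$, and the pieces other than $R$ only shrink. So $\Psi$ changes by less than $-\varphi|X|+\mu(\ell-1)|X|\le-\mu$.

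The function $\Delta(X)+\varphi|X|$ is a sum of submodular terms, each depending on at most two points. One minimum cut for each $R$ therefore finds a Grow move whenever there is one.

The potential starts at $\mu n\log n$ and is never negative, so there are at most $n\log n$ moves. At the end, (i) holds because no Split applies.

For (ii), take $X=Z\setminus R$. The first term of $\Delta(X)$ is at most $\delta(Z)$, and $\mathrm{cut}_{\mathcal B}(X\cup R)\ge\mathrm{cut}_{\mathcal B}(Z)$. Since no Grow applies, $\Delta(X)+\varphi|X|\ge0$, which gives (ii). ∎

We now compare the pieces with $\mathcal C^*$.

* The *home* of a piece $B$ is a cluster that has the largest intersection with $B$.
* A point of $B$ outside its home is a *stray*.
* The piece $B$ is *pure* if it has at most $\gamma|B|/8$ strays.
* A point is *bad* if it is a stray or lies in a piece that is not pure.

**Lemma 3.3.** *There are at most $b:=1600\,s\rho\ell/\gamma$ bad points.*

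*Proof.* If $C$ is not the home of $B$, then $|B\cap C|\le|B|/2$. By property (i), $|B\cap C|\le(\rho\ell/\varphi)\,w(B\cap C,B\setminus C)$. Summing over $B$ and $C$ shows that there are at most $2\tau\rho\ell/\varphi=200s\rho\ell$ strays. In each piece, the number of bad points is at most $8/\gamma$ times the number of strays. ∎

A cluster may consist of many pieces, so we need a test for whether two pieces belong together. Call a piece *big* if it has more than $4s$ points. For distinct big pieces $B$ and $B'$, define
$$\kappa(B,B')=\min_{S\subseteq V}\left(\delta(S)+4\tau\frac{|B\setminus S|}{|B|}+4\tau\frac{|B'\cap S|}{|B'|}\right).$$
This quantity is symmetric, and is computed by one minimum cut. The *link graph* has the big pieces as its vertices, and joins $B$ to $B'$ when $\kappa(B,B')>(1+\gamma)\tau$.

**Lemma 3.4 (Link graph).** *Two pure big pieces are linked if and only if they have the same home.*

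*Proof.* If the homes differ, let $S$ be the home of $B$. This gives $\kappa(B,B')\le\tau+2\cdot4\tau\cdot\gamma/8=(1+\gamma)\tau$.

Now let both pieces have home $C$, and suppose some $S$ has value at most $(1+\gamma)\tau\le2\tau$. Then $S$ contains at least half of $B$ and at most half of $B'$. By purity,
$$|C\cap S|\ge\tfrac38|B|>s\qquad\text{and}\qquad|C\setminus S|\ge\tfrac38|B'|>s.$$
The smaller of these two sets forms a trimming of mass greater than $s$ and cost at most $\delta(S)\le(1+\gamma)\tau$. This contradicts Lemma 3.1(b). ∎

### 3.3 An Algorithm for the General Case

**Algorithm 1.** *Input:* $G,\tau,\epsilon,\alpha$.

**Step 1.** Compute the pieces of Lemma 3.2 and the link graph.

**Step 2.** Delete vertices from the link graph so that a disjoint union of cliques remains, and so that the total size of the deleted pieces is at most three times the minimum possible. For each remaining clique, call the union of its pieces a *group*.

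**Step 3.** For each group $A$, compute its *hull*: a set $S$ minimizing
$$f_A(S)=\delta(S)+4\varphi|A\setminus S|+\varphi|S\setminus A|.$$

**Step 4.** Make one cluster for each hull, assigning a point in several hulls to any one of them. Cluster the remaining points according to their pieces.

A graph is a disjoint union of cliques exactly when it has no induced three-vertex path. Step 2 is therefore a weighted hitting set problem with sets of size three, for which [BE81] gives a 3-approximation. Step 3 takes one minimum cut per group.

**Theorem 3.1 (General case).** *Suppose an instance of a monotone cut objective has the $(2+\alpha,\epsilon)$-property. Given $\tau\in[\mathrm{OPT},(1+\alpha/3)\mathrm{OPT}]$, Algorithm 1 runs in polynomial time and misclassifies at most $E:=14b+400s$ points with respect to $\mathcal C^*$. Its error is therefore $O(\epsilon\log^{3/2}n/\alpha)$.*

*Proof.* By Lemma 3.4, deleting all impure pieces is feasible in Step 2. So the pieces actually deleted contain at most $3b$ points.

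By the same lemma, the pure pieces of a group all have the same home, which we call the home of the group, and different groups have different homes. A group with no pure piece is given the empty set as its home. Call a cluster *anchored* if it is the home of a group.

*The hulls contain few wrong points.* Let $A$ be a group with home $C$ and hull $S$, and let $W=S\setminus C$. We have $f_A(S)\le f_A(S\cap C)$ and $\delta(S\cap C)\le\delta(S)+\delta(C)$. Together these give
$$\varphi|W\setminus A|\le\delta(C)+4\varphi|W\cap A|.$$
Hence $|W|\le5|A\setminus C|+\delta(C)/\varphi$. All points of $A\setminus C$ are bad, and the groups are disjoint. Summing over the groups gives
$$\sum|W|\le5b+200s.\tag{1}$$

*The missing points.* We define sets $Y_C\subseteq Z_C\subseteq C$ for each cluster, where $Y_C$ is the part of $C$ that the algorithm may miss.

Suppose $C$ is anchored, with group $A_C$ and hull $S$. Set $Y_C=Z_C=C\setminus S$. We have $f_{A_C}(S)\le f_{A_C}(S\cup C)$ and $\delta(S\cup C)\le\delta(S)-\partial Z_C+\delta(C)$. Together these give
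$$\partial Z_C+4\varphi|A_C\cap Y_C|\le\delta(C)+\varphi|Y_C|.\tag{2}$$

Suppose $C$ is not anchored. Let $R_C$ be a piece with the largest intersection with $C$. Set $Z_C=C$, $Y_C=C\setminus R_C$ and $A_C=\emptyset$. Then (2) holds trivially.

Let $y=\sum_C|Y_C|$. To bound $y$, we show that most of these points form a cheap trimming.

Apply Lemma 3.2(ii) to $Z_C$, with $R=R_C$ if $C$ is not anchored and with any piece otherwise. In both cases,
$$\mathrm{cut}_{\mathcal B}(Z_C)\le\partial Z_C+\delta(C)+\varphi|Y_C|.\tag{3}$$

Call the nonempty sets $Y_C\cap B$, for $B\in\mathcal B$, the *fragments* of $C$. An edge from a fragment to the rest of $C$ either leaves $Z_C$, or joins two different pieces inside $Z_C$. By (2) and (3), the fragments $F$ of $C$ therefore satisfy
$$\sum_F\partial F\le\partial Z_C+2\,\mathrm{cut}_{\mathcal B}(Z_C)\le5\delta(C)+5\varphi|Y_C|.$$
Over all clusters, this sums to at most $10\tau+5\varphi y$.

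Consider the fragments that lie in pieces that are not big. Each has size at most $4s$, and we claim that they form a trimming.

* If $C$ is not anchored, each of its fragments has size at most $|C|/2$, by the choice of $R_C$.
* If $C$ is anchored, it has more than $3s$ points in one pure big piece. A fragment of size at most $4s$ outside that piece is then at most $\frac47$ of $C$.

By Lemma 3.1(c) and $\tau=100s\varphi$, these fragments have total size at most
$$\frac{5s(10\tau+5\varphi y)}{\tau}=50s+\frac y4.$$

Every other point of $Y_C$ lies in a big piece. Such a point is bad, or lies in a deleted piece, or lies in $A_C$. By (2),
$$\sum_C|A_C\cap Y_C|\le\frac{2\tau+\varphi y}{4\varphi}=50s+\frac y4.$$
Altogether, $y\le4b+100s+y/2$, and so
$$y\le8b+200s.\tag{4}$$

*The matching.* Match each anchored cluster to the output cluster of its hull. Match each other cluster $C$ to what remains of $R_C$ in Step 4, provided that $C$ is the home of $R_C$. This matching is one-to-one.

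A point is classified correctly unless it lies in some $W$, lies in some $Y_C$, or is a stray. By (1) and (4), there are at most $14b+400s$ such points. ∎

### 3.4 An Algorithm for Large Clusters

When the clusters are large, one more round of minimum cuts removes the logarithmic factors from the error.

**Theorem 3.2 (Large clusters).** *In the setting of Theorem 3.1, suppose that every target cluster has at least $7E/\gamma=\Theta(\epsilon n\log^{3/2}n/\alpha^2)$ points. Then we can find a clustering of error at most $20\epsilon$ in polynomial time.*

*Proof.* Let $C_1,\dots,C_k$ be the clusters of $\mathcal C^*$ that are matched to target clusters. Since $\epsilon n\le E$, each has at least $6E/\gamma$ points. The other clusters of $\mathcal C^*$ have at most $\epsilon n$ points in total.

Run Algorithm 1, and let $D_i$ be the output cluster matched to $C_i$. Then $|D_i|\ge5E$, while every other output cluster has size at most $E+\epsilon n\le2E$. So we can identify the sets $D_i$. They satisfy $|C_i\triangle D_i|\le E$ and $\sum_i|C_i\triangle D_i|\le2E$.

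Compute a set $S_i$ minimizing $\delta(S)+(\gamma\tau/E)\,|S\triangle D_i|$. Assign each point to some $S_i$ that contains it, or arbitrarily if there is none. A point of $\bigcup_jC_j$ is classified correctly unless it lies in some $S_i\triangle C_i$.

Comparing $S_i$ with $C_i$ in the minimization gives
$$\delta(S_i)\le(1+\gamma)\tau,\qquad\sum_i\delta(S_i)\le2(1+\gamma)\tau,\qquad|S_i\triangle C_i|\le3E/\gamma.$$
Let $X_{ij}=(S_i\triangle C_i)\cap C_j$. Then $|X_{ij}|\le|C_j|/2$ and $\sum_j\partial X_{ij}\le\delta(S_i)$.

Divide the indices $i$ into batches, each with $\sum\delta(S_i)\le(1+\gamma)\tau$, by starting from singletons and merging batches while possible. At most three batches remain, since four would have total weight greater than $2(1+\gamma)\tau$.

The sets $X_{ij}$ of one batch may overlap, so we uncross them. Any two subsets $X,X'$ of one cluster satisfy
$$\partial(X\setminus X')+\partial(X'\setminus X)\le\partial X+\partial X'.$$
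So their intersection can be removed from one of them without raising its cost. Repeating this gives a trimming with the same union, and with cost at most $(1+\gamma)\tau$. By Lemma 3.1(b), the union has at most $s$ points.

Thus at most $3s+\epsilon n=19\epsilon n$ points are misclassified with respect to $\mathcal C^*$. ∎

### 3.5 An Algorithm for Small Clusters

At the other extreme, as in record deduplication, there are many small clusters. Here the error does not depend on $n$.

**Theorem 3.3 (Small clusters).** *In the setting of Theorem 3.1, suppose we are given $K\ge2$ such that some optimal clustering has all clusters of size at most $K$. Then a randomized polynomial-time algorithm finds, with high probability, a clustering of error $O(\epsilon\log^{3/2}K/\alpha)$.*

*Proof.* Let $\mathcal C^*$ be that optimal clustering. We first find a partition $\mathcal P$ with parts of size at most $2K$ and with $\mathrm{cut}(\mathcal P)=O(\tau\log K)$. This step is standard (see [CKR04, Lee19]), and we recall it briefly.

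Minimize $\sum w_{uv}d(u,v)$ over pseudometrics $d\le1$ that satisfy $\sum_u(1-d(u,v))\le K$ for every $v$. The clustering $\mathcal C^*$ gives a solution of value at most $\tau$. In any solution, each ball of radius $1/2$ has at most $2K$ points.

Choose a uniform radius $r\in[1/8,1/4]$ and a random order of $V$. Assign each point to the first point within distance $r$ of it.

If $d(u,v)\le1/4$, at most $2K$ centers can capture $u$ or $v$. The center that is $j$-th nearest to $\{u,v\}$ is the first to capture one of them, and captures only one, with probability at most $8d(u,v)/j$. So every edge is cut with probability $O(d(u,v)\log K)$; for longer edges this is trivial. We keep the best of $n$ trials.

Now replace the decomposition in Step 1 by applying Lemma 3.2 separately to the graph induced by each part of $\mathcal P$. Property (i) holds with $\rho\ell=O(\log^{3/2}K)$, so $b=O(s\log^{3/2}K/\gamma)$.

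Apply property (ii) inside each part, using $R$ in the part that contains it and any piece in the other parts. Summing gives
$$\mathrm{cut}_{\mathcal B}(Z)\le\delta(Z)+\varphi|Z\setminus R|+\mathrm{cut}_{\mathcal P}(Z).$$
In the proof of Theorem 3.1, the new term adds at most $2\,\mathrm{cut}(\mathcal P)$ to the total cost of the fragments. It therefore adds $20s\,\mathrm{cut}(\mathcal P)/\tau=O(s\log K)$ to (4). The rest of that proof is unchanged. ∎

## 4 The Correlation Clustering Problem

If OPT is unknown, we can try all values of $\tau$, but we must then choose among the resulting clusterings. Their costs are no guide, because one misplaced point can be arbitrarily expensive. For correlation clustering we instead score each candidate by a linear program that may move a few points.

**Lemma 4.1 (Selection).** *Suppose a weighted correlation clustering instance has the $(3+\alpha,\epsilon)$-property. We are given a number $E$ and a list of clusterings, at least one of which misclassifies at most $E$ points with respect to $\mathcal C^*$. Then in polynomial time we can select one whose error is at most $\epsilon+6E/(\alpha n)$.*

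*Proof.* Let $w^-$ denote the negative weights. For a candidate $\mathcal D=\{D_1,\dots,D_k\}$, let $\mathrm{LP}(\mathcal D)$ be the minimum of
$$\sum_{uv}w_{uv}\max_i|x_{ui}-x_{vi}|\;+\;\sum_{uv}w^-_{uv}\max\Big(0,\ \max_i(x_{ui}+x_{vi}-1)\Big)$$
subject to
$$x_{vi}\ge0,\qquad\sum_ix_{vi}\le1,\qquad\sum_i\sum_{v\in D_i}(1-x_{vi})\le E.$$
This is a linear program, and it is always feasible.

For the promised candidate, let $x_{vi}$ indicate whether $v$ lies in the cluster of $\mathcal C^*$ matched to $D_i$. This solution is feasible and has value at most OPT.

We select the candidate $\mathcal D$ of smallest value, so $\mathrm{LP}(\mathcal D)\le\mathrm{OPT}$. It remains to show that some $(3+\alpha)$-approximation is close to $\mathcal D$. The following rounding uses $\mathcal C^*$, and is needed only for the analysis.

Let $x$ be an optimal solution for $\mathcal D$. Choose $r$ uniformly from $(1/2,1)$, and set $S_i=\{v:x_{vi}>r\}$. These sets are disjoint. Let $\mathcal C_r$ consist of the sets $S_i$, together with the restriction of $\mathcal C^*$ to the remaining points. Its cost has three parts.

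* Edges with both ends outside $\bigcup_iS_i$ cost at most OPT in total.
* Consider a positive edge $uv$, and suppose that $x_{ui}$ is the largest of all coordinates of $u$ and $v$. Some $S_j$ separates $u$ from $v$ only if $x_{vi}\le r<x_{ui}$. This has probability at most $2(x_{ui}-x_{vi})$.
* A negative edge $uv$ lies inside some $S_i$ with probability $\max(0,\,2\max_i\min(x_{ui},x_{vi})-1)$. This is at most the factor multiplying $w^-_{uv}$ in the program.

Hence $\mathbb E\,\Phi(\mathcal C_r)\le\mathrm{OPT}+2\,\mathrm{LP}(\mathcal D)\le3\,\mathrm{OPT}$. Also, $\mathbb E\sum_i|D_i\setminus S_i|\le2E$.

Apply Markov's inequality to the nonnegative variable $\Phi(\mathcal C_r)-\mathrm{OPT}$. It shows that $\Phi(\mathcal C_r)\le(3+\alpha)\mathrm{OPT}$ with probability at least $\alpha/(2+\alpha)\ge\alpha/3$. For some $r$ in this event, $\sum_i|D_i\setminus S_i|\le6E/\alpha$. For that $r$, the clustering $\mathcal C_r$ is $\epsilon$-close to the target and $6E/(\alpha n)$-close to $\mathcal D$. ∎

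**Theorem 4.1 (Unknown OPT).** *Suppose an instance of weighted correlation clustering or multicut has the $(3+\alpha,\epsilon)$-property. With no estimate of OPT, we can find in polynomial time a clustering of error*

(a) *$O(\epsilon\log^{3/2}n/\alpha)$, for arbitrary cluster sizes;*

(b) *$O(\epsilon/\alpha)$, if every target cluster has size at least a sufficiently large constant times $\epsilon n\log^{3/2}n$;*

(c) *$O(\epsilon\log^{3/2}K/\alpha)$ with high probability, using randomization, if an optimal clustering has clusters of size at most a given $K\ge2$.*

*Proof.* Multicut is the special case in which each negative weight exceeds four times the total positive weight.

If the connected components of $G$ form a clustering of cost zero, output it. Otherwise OPT lies between the smallest nonzero weight and the total weight. Cover this range by polynomially many values of $\tau$ with consecutive ratios $4/3$. One of them lies in $[\mathrm{OPT},\frac43\mathrm{OPT}]$.

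The instance has the $(3,\epsilon)$-property, so for this value of $\tau$ Theorems 3.1–3.3 apply with their parameter $\alpha$ equal to $1$. Run the appropriate algorithm for every $\tau$. Then apply Lemma 4.1, taking $E$ to be the corresponding bound on the number of misclassified points. ∎

## 5 Conclusions and Open Questions

The main open question is whether the factor $\log^{3/2}n$ in Theorem 3.1 can be removed. The basic difficulty is to find a sparse cut between two graphs whose edge expansion exceeds that of the cut by only a constant factor. The same difficulty underlies the question of [Bal09] about two-way sparsest cut with constant $c$ and $\epsilon$, which we do not settle.

It would also be interesting to determine the exact threshold for weighted correlation clustering. Our results place it above $1$ and at most $3$.

## References

[AL08] R. Andersen and K. Lang. An algorithm for improving graph partitions. SODA, 2008.

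[ARV09] S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. JACM, 2009.

[Bal09] M.-F. Balcan. Better guarantees for sparsest cut clustering. COLT open problem, 2009.

[BB09] M.-F. Balcan and M. Braverman. Finding low error clusterings. COLT, 2009.

[BBC04] N. Bansal, A. Blum, and S. Chawla. Correlation clustering. Machine Learning, 2004.

[BBG09] M.-F. Balcan, A. Blum, and A. Gupta. Approximate clustering without the approximation. SODA, 2009.

[BBG13] M.-F. Balcan, A. Blum, and A. Gupta. Clustering under approximation stability. JACM, 2013.

[BE81] R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. J. Algorithms, 1981.

[BGLR93] M. Bellare, S. Goldwasser, C. Lund, and A. Russell. Efficient probabilistically checkable proofs and applications to approximation. STOC, 1993.

[BJS26] N. Bansal, A. Jambulapati, and T. Saranurak. Expander decomposition with almost optimal overhead. arXiv:2602.15015, 2026.

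[BVZ01] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. IEEE TPAMI, 2001.

[CGW05] M. Charikar, V. Guruswami, and A. Wirth. Clustering with qualitative information. JCSS, 2005.

[CKKRS06] S. Chawla, R. Krauthgamer, R. Kumar, Y. Rabani, and D. Sivakumar. On the hardness of approximating multicut and sparsest-cut. Computational Complexity, 2006.

[CKR00] G. Călinescu, H. Karloff, and Y. Rabani. An improved approximation algorithm for multiway cut. JCSS, 2000.

[CKR04] G. Călinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. SIAM J. Comput., 2004.

[DEFI06] E. Demaine, D. Emanuel, A. Fiat, and N. Immorlica. Correlation clustering in general weighted graphs. Theoretical Computer Science, 2006.

[GVY96] N. Garg, V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. SIAM J. Comput., 1996.

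[Hås01] J. Håstad. Some optimal inapproximability results. JACM, 2001.

[KPRT97] P. Klein, S. Plotkin, S. Rao, and É. Tardos. Approximation algorithms for Steiner and directed multicuts. J. Algorithms, 1997.

[KVV04] R. Kannan, S. Vempala, and A. Vetta. On clusterings: good, bad and spectral. JACM, 2004.

[Lee19] E. Lee. Partitioning a graph into small pieces with applications to path transversal. Mathematical Programming, 2019.

[MMV14] K. Makarychev, Y. Makarychev, and A. Vijayaraghavan. Bilu–Linial stable instances of max cut and minimum multiway cut. SODA, 2014.

[MMV15] K. Makarychev, Y. Makarychev, and A. Vijayaraghavan. Correlation clustering with noisy partial information. COLT, 2015.

[OAI26a] OpenAI. The Unique Games Theorem. Preprint, 2026.

[OAI26b] OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, 2026.

[OT14] S. Oveis Gharan and L. Trevisan. Partitioning into expanders. SODA, 2014.

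[Sel79] A. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. Mathematical Systems Theory, 1979.

[WFH+17] D. Wang, K. Fountoulakis, M. Henzinger, M. Mahoney, and S. Rao. Capacity releasing diffusion for speed and locality. ICML, 2017.

## A Appendix

We say that *recovery is hard at $c$* if the following holds for every fixed $\zeta\in(0,1)$: unless P = NP, no polynomial-time algorithm achieves error at most $1/5$ on all instances with the $(c,n^{\zeta-1})$-property.

All of our reductions have the same form. An instance consists of two or three blocks, each of size $\Theta(M)$, and $N$ further points. We take $M\ge N$ polynomially large, so that $N/n\le n^{\zeta-1}$, and we take an optimal clustering as the target.

If all $c$-approximations group the blocks in the same way, then the $(c,N/n)$-property holds. In each reduction there are two possible groupings, at distance $1/2-o(1)$ from each other. A clustering of error at most $1/5$ therefore reveals which one occurs.

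**Theorem A.1.** *For Steiner multicut:*

(a) *Recovery is hard at every constant $c\ge1$.*

(b) *For every $c\in[1,2)$ and every fixed $\eta>0$, recovery is hard at $c$ even given $\tau\in[\mathrm{OPT},(1+\eta)\mathrm{OPT}]$.*

*Proof.* For every constant $Q$, it is NP-hard to distinguish set systems that have a hitting set of size at most a given $h$ (YES instances) from those whose hitting sets all have size greater than $Qh$ (NO instances) [BGLR93].

(a) Let $Q=2c^2$. Take two blocks of size $M$, with representatives $v_1$ and $v_2$ joined by an edge of weight $2c$. Add each element of the set system as a point, joined to $v_1$ by an edge of weight $1/h$. For each set $T$ of the system, add the demand set $\{v_1,v_2\}\cup T$.

The cheapest clustering that separates the blocks costs $2c$. The cheapest that keeps them together costs $1/h$ times the minimum size of a hitting set.

In a YES instance $\mathrm{OPT}\le1$, so every $c$-approximation keeps the blocks together. In a NO instance, doing so costs more than $2c^2\ge c\cdot\mathrm{OPT}$, so every $c$-approximation separates them.

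(b) Decrease $\eta$ if necessary so that $c(1+\eta)<2$, and let $Q\ge1/\eta$. Take two set systems, with thresholds $h_1$ and $h_2$, of which one is a YES instance and the other is a NO instance.

Take blocks $B_0,B_1,B_2$ of sizes $2M,M,M$, with representatives $v_0,v_1,v_2$. Add the unit edges $v_0v_1$ and $v_0v_2$, and the demand set $\{v_1,v_2\}$. For $i=1,2$, join each element of system $i$ to $v_0$ by an edge of weight $\eta/h_i$. For each set $T$ of system $i$, add the demand set $\{v_0,v_i\}\cup T$.

Suppose that system $i$ is the YES instance. There are three feasible ways to group the blocks.

* Grouping $B_0$ with $B_i$ can be done at cost at most $1+\eta$.
* Grouping $B_0$ with the other block costs more than $1+\eta Q\ge2$.
* Separating all three blocks costs at least $2$.

Every feasible clustering costs at least $1$, so $\tau=1+\eta$ is a valid estimate. Every $c$-approximation groups $B_0$ with $B_i$, so recovery identifies $i$.

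We could therefore, given two formulas of which at least one is satisfiable, choose a satisfiable one in polynomial time. (If both are satisfiable, either answer is correct, and we stop the algorithm at its time bound.) Applying this to the two restrictions of a formula, one variable at a time, decides SAT, as observed in [Sel79]. ∎

**Theorem A.2.** *There is a constant $c>1$ at which recovery is hard for weighted correlation clustering.*

*Proof.* For a graph $H$ of total weight $1$, let $u(H)$ be the minimum weight left uncut by a bipartition. There are constants $p<q$ for which it is NP-hard to distinguish $u(H)\le p$ from $u(H)\ge q$ [Hås01].

Let $t=(p+q)/2$. Take two blocks of size $M$, with representatives $v_1$ and $v_2$ joined by a negative edge of weight $1+t$. Add $H$, with all of its edges negative. Join each vertex $z$ of $H$ to both $v_1$ and $v_2$ by positive edges whose weight is the weighted degree $\deg(z)$.

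If the blocks are together, the minimum cost is $2+t$. It is attained by a single cluster, since removing a vertex $z$ from that cluster costs $2\deg(z)$ and saves at most $\deg(z)$.

If the blocks are apart, a vertex $z$ that joins one of them pays $\deg(z)$ on its positive edges. A vertex that joins neither pays $2\deg(z)$, so it does no worse by joining one. The minimum cost is therefore $2+u(H)$.

Take $c>1$ smaller than both $(2+t)/(2+p)$ and $(2+q)/(2+t)$. Then all $c$-approximations separate the blocks if $u(H)\le p$, and all keep them together if $u(H)\ge q$. ∎

Finally, we consider a graph objective outside our class. In *three-way ratio cut*, one minimizes $\sum_i\delta(C_i)/|C_i|$ over partitions into exactly three nonempty clusters.

For a graph $H$ on $N$ vertices, let $\sigma(H)$ be the minimum of $\delta(S)/(|S|(N-|S|))$ over nonempty proper subsets $S$. Theorem 1.1 of the preprint [OAI26b] states that for every constant $Q$, it is NP-hard to distinguish $\sigma(H)\le a$ from $\sigma(H)>Qa$, given $H$ and $a>0$.

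**Theorem A.3.** *Assuming that theorem, recovery is hard for three-way ratio cut at every constant $c\ge1$.*

*Proof.* Let $Q=8c^2$. Take $H$ together with two blocks of size $M$. Join the blocks to each other by an edge of weight $2cNaM$, and add no edges between the blocks and $H$.

Suppose the blocks are together. Then the other two clusters lie in $H$, and one of them has at most $N/2$ points. So the cost is at least $N\sigma(H)/2$. Splitting $H$ along its sparsest cut attains cost $N\sigma(H)$.

Suppose the blocks are apart. Then each lies in a cluster of size at most $2M$, so the cost is at least $2cNa$. Keeping $H$ whole attains cost $4cNa$.

If $\sigma(H)\le a$, then $\mathrm{OPT}\le Na$, and every $c$-approximation keeps the blocks together. If $\sigma(H)>8c^2a$, keeping them together costs more than $4c^2Na\ge c\cdot\mathrm{OPT}$, so every $c$-approximation separates them. ∎
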